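\documentclass{article}
\usepackage[left=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\lmu}{\underline{\mu}}
\newcommand{\umu}{\overline{\mu}}
\newcommand{\lal}{\underline{\alpha}}
\newcommand{\ual}{\overline{\alpha}}
\newcommand{\lth}{\underline{\theta}}
\newcommand{\uth}{\overline{\theta}}

\begin{document}

\title{What Is the Exact Price of Vehicle Autonomy\\ in Networks with BPR Delays?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
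Autonomous vehicles raise road capacities, yet under selfish routing they can also raise the total delay. The worst ratio between the equilibrium delays with and without them is the price of vehicle autonomy. Mehr and Horowitz bounded it by the classical price of anarchy in homogeneous networks, where the ratio $\mu$ of regular to autonomous capacity is the same on all roads, and left open whether their bound is tight. We consider nonatomic routing games with fixed demands, Bureau of Public Roads (BPR) delays of exponent at most $\beta$, and autonomous vehicles that never lower a capacity. For homogeneous networks, we determine the price exactly for every $\beta\ge1$. A network with three nodes is the worst case, and the price is strictly below the known bound. For affine delays it equals $2(1+\sqrt{2-\mu})/(3+\sqrt{2-\mu})<1.094$, in place of $4/3$. For heterogeneous networks whose ratios lie in a given interval, we show that the price is the value of a convex program in four variables and never exceeds the classical price of anarchy. For affine delays and ratios in $[\mu,1]$ it equals $4/(3+\sqrt{\mu})$, whereas the earlier bound was $4/(3\mu)$. We also find the exact price when all O/D pairs have the same autonomy fraction $\alpha$. For every nondegenerate interval of ratios, this price exceeds one by a term of order $\sqrt{\alpha}$ as $\alpha\to0$, even with a single O/D pair.
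\end{abstract}

\section{Introduction}\label{sec:intro}

A platoon of autonomous vehicles takes up less road than the same number of regular vehicles, and the resulting gain in capacity may be a factor of two or three~\cite{LPTV17}. For a long time, however, the two classes will share the roads, and both will choose routes in their own interest. A capacity model for such mixed traffic was proposed in~\cite{LCP17}, and the price of anarchy of the resulting games was bounded in~\cite{LCP21}.

Selfish routing can turn an improvement into a loss. The total delay may grow when a road is added~\cite{Bra68} or when a demand is reduced~\cite{Fis79}. Mehr and Horowitz~\cite{MH19} showed that it may also grow when regular vehicles are replaced by autonomous ones. Their analysis rests on the degree of capacity asymmetry of a road, which is its capacity for regular vehicles divided by its capacity for autonomous vehicles. A network is homogeneous if this degree is the same on all roads. They proved that autonomy does no harm in a homogeneous network with one origin destination (O/D) pair. For homogeneous networks with several pairs, they proved that the factor by which the delay can grow, which they called the price of vehicle autonomy, is at most the classical price of anarchy. This is $4/3$ for affine delays and about $2.151$ for quartic delays. They left the tightness of the bound open. Lazar, Coogan and Pedarsani~\cite{LCP19} later extended the bound to heterogeneous networks, at the cost of a factor $\mu^{-\beta}$, where $\mu$ is the smallest degree of asymmetry and $\beta$ is the largest exponent of a delay function.

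In this paper, we replace both bounds by exact values. We keep the model of~\cite{MH19}: a nonatomic game with fixed demands, BPR delays, and degrees of asymmetry at most one. When there are several equilibria, we consider the worst. The earlier proofs never use the fact that the traffic is at equilibrium \emph{before} the autonomous vehicles arrive. We use the equilibrium conditions of both states, with different weights for the two classes of vehicles, and construct networks that match the resulting bounds.

We first study networks with a single O/D pair and, more generally, networks in which all pairs have the same autonomy fraction $\alpha$. If the degrees of asymmetry may vary in a nondegenerate interval, the price is the root of a scalar equation (Theorem~\ref{thm:single}). It exceeds one however short the interval is, and the excess is of order $\sqrt{\alpha}$ for small $\alpha$.

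We then allow the autonomy fractions to differ. For homogeneous networks, we find the exact price for every interval of autonomy fractions, and show that Fisk's network with three nodes is the worst case (Theorem~\ref{thm:homog}). It follows that the bound of~\cite{MH19} is not tight for any $\beta\ge1$. The supremum of the price over all $\mu$ is $(2+4\sqrt2)/7\approx1.094$ for affine delays and about $1.41$ for quartic delays. For heterogeneous networks, the factor $\mu^{-\beta}$ of~\cite{LCP19} can be removed. If the degrees of asymmetry range over $[\mu,1]$, a single O/D pair is the worst case, and with unrestricted fractions the price tends to the classical price of anarchy as $\mu\to0$ (Theorem~\ref{thm:one}). Finally, for unrestricted fractions and any interval of degrees of asymmetry, the price is the value of a convex program in four variables (Theorem~\ref{thm:general}).

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:prior} states the earlier results. Section~\ref{sec:bound} proves the upper bound used throughout. Sections~\ref{sec:single} and~\ref{sec:multi} treat networks with one and with several O/D pairs, and Section~\ref{sec:future} lists what remains open.

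\section{Nonatomic Selfish Routing}\label{sec:model}

A network $G=(N,L,W)$ is a finite directed graph with nodes $N$, links $L$ and O/D pairs $W$. Each pair $w\in W$ has a nonempty set of paths $\PP_w$, a demand $r_w>0$, and an autonomy fraction $\alpha_w\in[0,1]$. A flow vector $f$ assigns a regular flow $f_p^r\ge0$ and an autonomous flow $f_p^a\ge0$ to each path $p$. It is feasible if
\[
\sum_{p\in\PP_w}f_p^r=(1-\alpha_w)r_w,\qquad \sum_{p\in\PP_w}f_p^a=\alpha_wr_w\qquad\text{for all }w\in W.
\]
We write $f_l^r$ and $f_l^a$ for the induced flows on link $l$, and $e_l(f)$ for its delay. The delay of a path is $e_p(f)=\sum_{l\in p}e_l(f)$, and the social delay is $J(f)=\sum_p(f_p^r+f_p^a)e_p(f)$.

\subsection{Wardrop Equilibrium}

\begin{definition}
Let $e_w(f)=\min_{p\in\PP_w}e_p(f)$. A feasible flow vector $f$ is a Wardrop equilibrium~\cite{War52} if $e_p(f)=e_w(f)$ whenever $p\in\PP_w$ and $f_p^r+f_p^a>0$.
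\end{definition}

At an equilibrium, $J(f)=\sum_wr_we_w(f)$. A \emph{baseline} is an equilibrium $f^o$ of the game with the same network and demands in which all vehicles are regular. Its social delay is denoted by $J^o$.

\subsection{Delay Characterization}

Let $m_l$ and $M_l$ be the capacities of link $l$ for regular and for autonomous traffic. Its degree of capacity asymmetry is $\mu_l=m_l/M_l$. In the model of~\cite{LCP17,MH19}, its BPR delay is $a_l\bigl(1+\gamma_l(f_l^r/m_l+f_l^a/M_l)^{\beta_l}\bigr)$. We collect the constants as follows.

\begin{assumption}\label{ass:delay}
A real number $\beta\ge1$ is fixed, and every link has delay
\[
e_l(f)=c_l(f_l^r+\mu_lf_l^a),\qquad c_l(z)=a_l+b_lz^{\beta_l},
\]
where $a_l,b_l\ge0$, $0<\beta_l\le\beta$ and $0<\mu_l\le1$. We call $f_l^r+\mu_lf_l^a$ the \emph{load} of $l$.
\end{assumption}

\subsection{Price of Vehicle Autonomy}

\begin{definition}
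Let $\cA=[\lal,\ual]\subseteq[0,1]$ and $\cM=[\lmu,\umu]\subseteq(0,1]$. The price of vehicle autonomy $\eta_\beta(\cA,\cM)$ is the supremum of $J(f)/J^o$ over all equilibria $f$ of all games that satisfy Assumption~\ref{ass:delay} and have $J^o>0$, $\alpha_w\in\cA$ for all $w$, and $\mu_l\in\cM$ for all $l$.
\end{definition}

The worst case of the quantity defined in~\cite{MH19} is $\eta_\beta([0,1],\{\mu\})$. Throughout, we assume that $\lmu<1$ and $\ual>0$, since otherwise the two games have the same social delay.

\begin{remark}
Our constructions use parallel links, and links with $a_l=0<b_l$, which the original BPR parametrization excludes. This does not affect any supremum. Parallel links can be subdivided. Moreover, all our networks are acyclic, so we can number the nodes in topological order and add $\varepsilon(j-i)$ to $a_l$ for each link $l$ from node $i$ to node $j$. Then every $a_l$ is positive, and all paths of an O/D pair are lengthened by the same amount. The equilibria are unchanged, and the ratio $J(f)/J^o$ converges to its original value as $\varepsilon\to0$.
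\end{remark}

\section{Prior Work}\label{sec:prior}

\subsection{Existence and Uniqueness of Equilibrium}

\begin{proposition}[\cite{BK79,BMW56}]
Under Assumption~\ref{ass:delay}, an equilibrium exists, and all baselines have the same social delay.
\end{proposition}

With both classes present in a heterogeneous network, different equilibria may have different social delays~\cite{MH19}. Our upper bounds hold for all of them.

\subsection{Monotonicity and Bounds on Social Delay}

\begin{proposition}[{\cite[Theorem~1]{MH19}}]\label{prop:mono}
In a homogeneous network with a single O/D pair, all equilibria have the same social delay, and it is a continuous nonincreasing function of the autonomy fraction.
\end{proposition}

Define
\begin{equation}\label{eq:lambda}
\lambda=\max_{u>0}\frac{u-1}{u^{1+1/\beta}}=\beta(\beta+1)^{-1-1/\beta}.
\end{equation}
The price of anarchy of games with one class of vehicles and exponents at most $\beta$ is $(1-\lambda)^{-1}$~\cite{Rou03,CSS08}. To our knowledge, the following are the best earlier bounds on the price of autonomy.

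\begin{proposition}[{\cite[Theorem~2]{MH19} and \cite[Proposition~1]{LCP19}}]\label{prop:old}
For homogeneous networks, $\eta_\beta([0,1],\{\mu\})\le(1-\lambda)^{-1}$. For heterogeneous networks, $\eta_\beta([0,1],[\mu,1])\le\mu^{-\beta}(1-\lambda)^{-1}$.
\end{proposition}

\subsection{Related Techniques}

Adding the conditions of two equilibria is a classical device in sensitivity analysis~\cite{DN84}. The effect of scaling all demands by a common factor is studied in~\cite{EFO10,TK20}. Weighting equilibrium conditions by multipliers, and recovering bad instances by duality, is the primal--dual method of~\cite{NR10,Bil12}. Closest in technique is the work of Cheng and Jiang~\cite{CJ26}, who compare approximate and exact equilibria of one game with one class of vehicles. They also improve on price of anarchy bounds by giving positive weight to the conditions of the reference equilibrium, and they find a square root dependence on the approximation error. Among our constructions, the network in Section~\ref{sec:single} is modeled on the Braess graphs of~\cite{Rou06}. The graph in Section~\ref{sec:homog} is due to Fisk~\cite{Fis79}, and was used in~\cite{MH19} to show that autonomy can be harmful in homogeneous networks.

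\section{A Bound in the Mixed-Autonomy Setting}\label{sec:bound}

We call an affine function $g(u)=B-Pu$ \emph{admissible} if $g(0)\ge0\ge g(1)$, that is, if $0\le B\le P$. We attach an admissible function $g_0$ to the regular vehicles and another, $g_1$, to the autonomous ones. Put $g_\alpha=(1-\alpha)g_0+\alpha g_1$, and define
\begin{gather}
F(u)=u-\min_{\alpha\in\cA}g_\alpha(u),\qquad
\Gamma(u)=\max\bigl\{g_0(u),\ g_1(u)/\lmu,\ g_1(u)/\umu\bigr\},\notag\\
V(g_0,g_1)=\max\Bigl\{F(1),\ \sup_{u\ge0}\bigl(F(u)+u^{1/\beta}\Gamma(u)\bigr)\Bigr\}.\label{eq:V}
\end{gather}
The function $F$ is increasing, and $\Gamma(u)\le0$ for $u\ge1$. In the proof below, $u$ is the factor by which the delay of a link changes.

\begin{proposition}\label{prop:cert}
For all admissible $g_0$ and $g_1$, we have $\eta_\beta(\cA,\cM)\le V(g_0,g_1)$.
\end{proposition}

\begin{proof}
Assume that $V=V(g_0,g_1)$ is finite. Fix an equilibrium $f$ and a baseline $f^o$. Write $e_l,e_p,e_w$ for the delays under $f$, and $e_l^o,e_p^o,e_w^o$ for those under $f^o$. Let $x_l^w$ be the baseline flow of pair $w$ on link $l$, and put $x_l=\sum_wx_l^w$ and $z_l=f_l^r+\mu_lf_l^a$. For $g(u)=B-Pu$, let $\hat g(s,t)=Bs-Pt$. Define
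\[
D_l=\sum_wx_l^w\bigl(e_l-\hat g_{\alpha_w}(e_l^o,e_l)\bigr)+f_l^r\,\hat g_0(e_l^o,e_l)+f_l^a\,\hat g_1(e_l^o,e_l).
\]
By linearity,
\[
\sum_lD_l=\sum_w\sum_{p\in\PP_w}\Bigl[f_p^o\bigl(e_p-\hat g_{\alpha_w}(e_p^o,e_p)\bigr)+f_p^r\,\hat g_0(e_p^o,e_p)+f_p^a\,\hat g_1(e_p^o,e_p)\Bigr].
\]
A path used by $f^o$ has $e_p^o=e_w^o$ and $e_p\ge e_w$. A path used by $f$ has $e_p=e_w$ and $e_p^o\ge e_w^o$. Each $\hat g$ is nondecreasing in its first argument and nonincreasing in its second. Hence, replacing $(e_p^o,e_p)$ by $(e_w^o,e_w)$ does not increase any term. After this replacement, the terms containing $\hat g$ cancel by feasibility. Therefore,
\[
\sum_lD_l\ge\sum_wr_we_w=J(f).
\]

Since $J^o=\sum_lx_le_l^o$, it remains to show that $D_l\le Vx_le_l^o$ for every link. If $x_l=0$, then $e_l\ge e_l^o$, and admissibility gives $D_l\le0$. If $x_l>0$ and $e_l^o=0$, then $c_l$ vanishes identically and $D_l=0$. Otherwise, put $u=e_l/e_l^o$. As $g_0\le\Gamma$ and $g_1\le\mu_l\Gamma$, we have
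\begin{equation}\label{eq:link}
\frac{D_l}{x_le_l^o}\le F(u)+\frac{z_l}{x_l}\,\Gamma(u).
\end{equation}
The function $c_l(z)$ is nondecreasing and $c_l(z)/z^\beta$ is nonincreasing. Thus $z_l/x_l\ge u^{1/\beta}$ if $u>1$, and $z_l/x_l\le u^{1/\beta}$ if $u<1$. If $u>1$, then $\Gamma(u)\le0$, and if $\Gamma(u)>0$, then $u<1$. In both cases, the right side of~\eqref{eq:link} is at most $F(u)+u^{1/\beta}\Gamma(u)\le V$. In the remaining case $u\le1$ and $\Gamma(u)\le0$, so it is at most $F(1)\le V$.
\end{proof}

\begin{remark}\label{rem:poa}
Take $g_0(u)=g_1(u)=-\lambda u/(1-\lambda)$. Then $F(u)=u/(1-\lambda)$, and $\Gamma=g_0$ because $\umu\le1$. By~\eqref{eq:lambda}, we have $u-\lambda u^{1+1/\beta}\le1$, so
\[
\eta_\beta(\cA,\cM)\le(1-\lambda)^{-1}\qquad\text{for all }\cA\text{ and }\cM.
\]
This already removes the factor $\mu^{-\beta}$ from Proposition~\ref{prop:old}. Here both intercepts are zero, so the equilibrium conditions of the baseline play no role yet.
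\end{remark}

\section{Networks with a Single O/D Pair}\label{sec:single}

By Proposition~\ref{prop:mono}, a homogeneous network with one O/D pair has $J(f)\le J^o$. In this section, we determine by how much this can fail when $\lmu<\umu$. The answer is the same for any number of pairs, provided that they share one autonomy fraction. It is expressed through the function
\[
\phi(u)=(1-u)\,u^{-1/\beta},\qquad u>0.
\]
This function is strictly convex, $\phi'$ increases from $-\infty$ to $0$, and $\phi(1)=0$, $\phi'(1)=-1$. The tangent to $\phi$ at $u$ has intercept
\begin{equation}\label{eq:intercept}
\phi(u)-u\phi'(u)=u^{-1/\beta}(\beta+1-u)/\beta.
\end{equation}

\begin{proposition}\label{prop:tangent}
If $\lmu<\umu$, exactly one affine function $\ell$ is tangent to both $\lmu\phi$ and $\umu\phi$. The respective points of tangency $u_-$ and $u_+$ satisfy $u_-<1<u_+<\beta+1$, and $\ell(0)>0>\ell(1)$.
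\end{proposition}

\begin{proof}
For $P>0$, the tangent to $\mu\phi$ of slope $-P$ touches at the point $u_\mu(P)$ where $\phi'=-P/\mu$. This point is strictly increasing in $\mu$ and equals $1$ when $\mu=P$. The intercept of the tangent is $B_\mu(P)=\min_u(\mu\phi(u)+Pu)$. Its derivative in $P$ is $u_\mu(P)$, and $B_\mu(P)\le P$, with equality exactly when $P=\mu$. Hence $B_{\umu}-B_{\lmu}$ is strictly increasing, negative at $\lmu$, and positive at $\umu$. Its unique zero lies in $(\lmu,\umu)$, which gives $\ell$ and $u_-<1<u_+$. We have $\ell(0)>\ell(u_-)>0$, so $u_+<\beta+1$ by~\eqref{eq:intercept}. Strict convexity gives $\ell(1)<\umu\phi(1)=0$.
\end{proof}

\begin{theorem}\label{thm:single}
Let $\beta\ge1$, $0<\alpha\le1$ and $0<\lmu<\umu\le1$. Then:
\begin{enumerate}
\item The price $\eta_\beta(\{\alpha\},\cM)$ is the unique root in $(1,\infty)$ of
\begin{equation}\label{eq:Psi}
\Psi(u)=u-1+(1-\alpha)\phi(u)+\alpha\,\ell(u).
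\end{equation}
\item The supremum is unchanged if only acyclic networks with a single O/D pair are allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\Psi$ is convex, $\Psi(1)=\alpha\ell(1)<0$, and
\[
\Psi(u_+)=(u_+-1)\bigl(1-(1-\alpha+\alpha\umu)u_+^{-1/\beta}\bigr)>0.
\]
Thus $\Psi$ has exactly one root $\eta$ in $(1,\infty)$. Moreover, $\eta<u_+$, and $\Psi<0$ on $[1,\eta)$.

\emph{Upper bound.} Let $\tau$ be the tangent to $\phi$ at $\eta$. We have $\tau(1)\le\phi(1)=0$, and $\tau(0)>0$ by~\eqref{eq:intercept}. So $\tau$ is admissible, as is $\ell$. The affine function $u-1+(1-\alpha)\tau(u)+\alpha\ell(u)$ is negative at $1$ and zero at $\eta$. It therefore equals $(u-\eta)/\kappa$ for some $\kappa>0$. Take $g_0=\kappa\tau$ and $g_1=\kappa\ell$. Then $F(u)=\eta+\kappa(u-1)$. Since a convex function lies above its tangents, $\Gamma\le\kappa\phi$, and so $u^{1/\beta}\Gamma(u)\le\kappa(1-u)$ for all $u\ge0$. Hence $V(g_0,g_1)=\eta$, and Proposition~\ref{prop:cert} applies.

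\emph{Parameters for the lower bound.} Define
\[
s_+=\frac1{u_+-1},\qquad s_-=\frac1{1-u_-},\qquad x_+=\umu\,u_+^{-1/\beta},\qquad x_-=\lmu\,u_-^{-1/\beta}.
\]
Then $s_\pm u_\pm=s_\pm\pm1$ and $s_\pm\ell(u_\pm)=\mp x_\pm$. For positive integers $n$ and $m$, averaging $u_+$ and $u_-$ with weights $ns_+$ and $ms_-$ gives
\begin{equation}\label{eq:average}
\ell\Bigl(1+\frac{n-m}{ns_++ms_-}\Bigr)=-\frac{nx_+-mx_-}{ns_++ms_-}.
\end{equation}
The case $n=m$ shows that $x_+>x_-$. For $n>m$, put
\[
k=n-m,\qquad T=\frac{ns_++ms_-}{k},\qquad X=\frac{nx_+-mx_-}{k},\qquad\rho=1+\frac1T.
\]
The possible values of $\rho$ are dense in $(1,u_+)$, so we can fix $n>m$ with $\rho<\eta$ and $\rho$ as close to $\eta$ as we wish. By~\eqref{eq:average}, $\ell(\rho)=-(\rho-1)X$. Thus $\Psi(\rho)<0$ means that
\begin{equation}\label{eq:surplus}
\alpha X+(1-\alpha)\rho^{-1/\beta}>1.
\end{equation}
For an integer $Q>n$, let
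\[
\rho_Q=1+\frac{Q-n}{(Q+2n)T}\in(1,\rho).
\]
Choose $\sigma\in(0,\alpha)$ such that
\begin{equation}\label{eq:sigma}
\sigma X+x_0=1,\qquad\text{where }x_0=\bigl(1-\alpha+\umu(\alpha-\sigma)\bigr)\rho_Q^{-1/\beta}.
\end{equation}
This is possible because $\sigma X+x_0$ is below one at $\sigma=0$ and, by~\eqref{eq:surplus}, above one at $\sigma=\alpha$. Put $y=\sigma/k$.

\emph{The network.} The nodes are the origin $o$, the destination $d$, and $v_i,v_i'$ for $1\le i\le Q$. The demand is one. We write $v_i'=o$ for $i\le0$ and $v_i=d$ for $i>Q$. There is a direct link from $o$ to $d$, and there are three families of links:
\begin{center}
\begin{tabular}{lllcc}
family & link & indices & flow in $f^o$ & autonomous flow in $f$\\\hline
rising & $v_i\to v_i'$ & $1\le i\le Q$ & $x_+y$ & $y$\\
falling & $v_i'\to v_{i+k}$ & $1-k\le i\le Q$ & $x_-y$ & $y$\\
level & $v_i'\to v_{i+n}$ & $1-n\le i\le Q$ & $(x_+-x_-)y$ & $0$
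\end{tabular}
\end{center}
In $f^o$, the direct link carries $x_0$. In $f$, it carries all the regular flow $1-\alpha$ and the autonomous flow $\alpha-\sigma$. Each internal node $v_i$ is entered by one falling and one level link and left by one rising link, and the reverse holds at $v_i'$. So flow is conserved. Besides the direct link, $k$ falling and $n$ level links leave $o$. Together they carry $(nx_+-mx_-)y=\sigma X$ in $f^o$ and $\sigma$ in $f$. By~\eqref{eq:sigma}, both flows are feasible for their games.

Define two functions on the nodes by
\begin{align*}
\pi(o)&=-nT, & \pi(v_i)&=iT, & \pi(v_i')&=iT+ns_+, & \pi(d)&=(Q+n)T,\\
h(o)&=n, & h(v_i)&=\max\{i,n\}, & h(v_i')&=\min\{i+n,Q\}, & h(d)&=Q,
\end{align*}
where $1\le i\le Q$. For every index in the table, including those that denote $o$ or $d$, the values $h(v_i)$ and $h(v_i')$ are the points of $[n,Q]$ nearest to $i$ and to $i+n$. Let $\Delta\pi$ and $\Delta h$ denote increments along a link. A rising link has $\Delta\pi=ns_+$ and $0\le\Delta h\le n$. A falling link has $\Delta\pi\ge kT-ns_+=ms_-$ and $-m\le\Delta h\le0$. A level link has $\Delta\pi\ge n(T-s_+)>0$ and $\Delta h=0$. In particular, the network is acyclic.

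Let $\mu_l=\lmu$ on falling links and $\mu_l=\umu$ on all others. Give each level link the constant delay $\Delta\pi$. Give each rising link (sign $+$) and each falling link (sign $-$) the function
\[
c_l(z)=\bigl(\Delta\pi-s_\pm|\Delta h|\bigr)+s_\pm|\Delta h|\Bigl(\frac{z}{x_\pm y}\Bigr)^{\beta},
\]
whose coefficients are nonnegative by the bounds above. Give the direct link the function $(Q+2n)T\,(z/x_0)^\beta$.

Under $f^o$, every link has delay $\Delta\pi$. Under $f$, a rising or falling link has load $\mu_ly$, and $(\mu_l/x_\pm)^\beta=u_\pm$. Its delay is therefore $\Delta\pi+s_\pm(u_\pm-1)|\Delta h|=\Delta\pi+\Delta h$. Level links also have delay $\Delta\pi+\Delta h$, and so does the direct link, whose delay is $(Q+2n)T\rho_Q$. Hence, in each of the two states, all paths from $o$ to $d$ have the same delay. Both flows are equilibria, and $J(f)/J^o=\rho_Q$. Letting $Q\to\infty$ and then $\rho\to\eta$ proves both parts.
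\end{proof}

\begin{example}\label{ex:affine}
For affine delays, $\phi(u)=1/u-1$ and $B_\mu(P)=2\sqrt{\mu P}-\mu$. Thus $\ell(u)=B-Pu$ with
\[
B=\sqrt{\lmu\,\umu},\qquad P=\tfrac14\bigl(\sqrt{\lmu}+\sqrt{\umu}\bigr)^2,
\]
and the price is the larger root of $(1-\alpha P)u^2-(2-\alpha-\alpha B)u+1-\alpha$. For $\alpha=1$ it equals $(1-B)/(1-P)$, which is $4/(3+\sqrt{\lmu})$ when $\umu=1$.
\end{example}

\begin{remark}\label{rem:sqrt}
The equation $\Psi(\eta)=0$ can be written as $(\eta-1)(1-\eta^{-1/\beta})=\alpha(\phi(\eta)-\ell(\eta))$, where $1<\eta<u_+$. For fixed $\beta$ and $\lmu<\umu$, it follows that
\[
\eta_\beta(\{\alpha\},\cM)-1\sim\sqrt{\beta\,|\ell(1)|\,\alpha}\qquad\text{as }\alpha\to0.
\]
For affine delays the right side is $\frac12(\sqrt{\umu}-\sqrt{\lmu})\sqrt{\alpha}$. So the relative increase in delay caused by the first autonomous vehicles can be much larger than their share of the traffic.
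\end{remark}

\section{Networks with Multiple O/D Pairs}\label{sec:multi}

With several O/D pairs, the autonomy fractions may differ from one pair to another. We begin with homogeneous networks, where this is the only source of harm.

\subsection{Homogeneous Degrees of Capacity Asymmetry}\label{sec:homog}

Let $\cM=\{\mu\}$. As observed in~\cite{MH19}, autonomy then multiplies the load generated by pair $w$ by $1-(1-\mu)\alpha_w$. This factor lies between
\[
\lth=1-(1-\mu)\ual\qquad\text{and}\qquad\uth=1-(1-\mu)\lal.
\]

\begin{theorem}\label{thm:homog}
Let $\beta\ge1$, $0<\mu<1$ and $\ual>0$. For $\lth<\xi_1<1<\xi_2$, write $r_1=1/(\xi_1-\lth)$, $r_2=1/(\xi_2-\uth)$ and $r_3=1/\uth$. Then:
\begin{enumerate}
\item We have $\eta_\beta(\cA,\{\mu\})=1+t^*$, where
\begin{equation}\label{eq:tstar}
t^*=\sup_{\lth<\xi_1<1<\xi_2}\ (r_2-r_1)\Bigl(\frac{r_1+r_3}{1-\xi_1^\beta}+\frac{r_2+r_3}{\xi_2^\beta-1}\Bigr)^{-1}.
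\end{equation}
\item The supremum defining the price is unchanged if only networks with three nodes, three links and three O/D pairs are allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take nodes A, B, C and links AB, BC, AC. The pairs (A,B), (B,C), (A,C) have demands $r_1,r_2,r_3$ and autonomy fractions $\ual,\lal,\lal$, respectively. Let
\[
c_{\rm AB}(z)=\frac{(z/r_1)^\beta}{1-\xi_1^\beta},\qquad
c_{\rm BC}(z)=\frac{(z/r_2)^\beta}{\xi_2^\beta-1},\qquad
c_{\rm AC}(z)=\frac1{1-\xi_1^\beta}+\frac1{\xi_2^\beta-1}.
\]
Only the pair (A,C) has a choice. If all vehicles are regular and this pair uses the link AC, its two paths have equal delays. This is a baseline, and $J^o$ is the sum in the large parentheses of~\eqref{eq:tstar}.

In the mixed game, send the pair (A,C) through B. The loads of AB and BC become $\lth r_1+1=\xi_1r_1$ and $\uth r_2+1=\xi_2r_2$. The delay of AB falls by one, and the delay of BC rises by one. The two paths of (A,C) are still tied, so this is an equilibrium $f$, and $J(f)-J^o=r_2-r_1$. Hence these networks have ratios approaching $1+t^*$. In particular, $t^*$ is finite by Remark~\ref{rem:poa}. Letting $\xi_1\to1$ shows that $t^*\ge0$.

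\emph{Upper bound.} By the definition of $t^*$, for all $\lth<\xi_1<1<\xi_2$,
\begin{equation}\label{eq:separate}
r_2-t^*\,\frac{r_2+r_3}{\xi_2^\beta-1}\ \le\ r_1+t^*\,\frac{r_1+r_3}{1-\xi_1^\beta}.
\end{equation}
The left side depends only on $\xi_2$ and the right side only on $\xi_1$. Let $P$ be the infimum of the right side. Then $P$ lies between the two sides for all $\xi_1,\xi_2$, and $P\ge t^*r_3$. So the function
\[
g(u)=P(1-u)-t^*r_3
\]
is admissible. Take $g_0=g$ and $g_1=\mu g$. Then $\Gamma=g$ and $F(u)=u-\min\{\lth g(u),\uth g(u)\}$, so $F(1)=1+t^*$. By Proposition~\ref{prop:cert}, it suffices to show that $E(u)=F(u)+u^{1/\beta}g(u)$ is at most $1+t^*$ for all $u\ge0$.

If $u>1$, then $g(u)\le0$. With $\xi_2=u^{1/\beta}$, we get $E(u)=u+g(u)/r_2$. The inequality $E(u)\le1+t^*$ then says exactly that the left side of~\eqref{eq:separate} is at most $P$.

If $u\le1$ and $g(u)\le0$, then $E(u)\le F(u)\le F(1)$.

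If $g(u)>0$, then $u<1$ and $E(u)=u+(u^{1/\beta}-\lth)g(u)$. This is below one when $u^{1/\beta}\le\lth$. Otherwise, with $\xi_1=u^{1/\beta}$, we get $E(u)=u+g(u)/r_1$. The inequality $E(u)\le1+t^*$ then says exactly that the right side of~\eqref{eq:separate} is at least $P$.
\end{proof}

\begin{remark}
We have $r_2>r_1$ if and only if $\xi_2-\xi_1<\uth-\lth$. So the price equals one exactly when $\lal=\ual$. In that case all loads are scaled by a common factor, and $J(f)\le J^o$ also follows from~\cite{DN84,TK20}. In general, the expression in~\eqref{eq:tstar} is at most $\xi_2^\beta-1$, and it is positive only if $\xi_2<1+\ual$. Hence $t^*\le(1+\ual)^\beta-1$. The square root behavior of Remark~\ref{rem:sqrt} therefore cannot occur in homogeneous networks.
\end{remark}

We can now settle the question of tightness raised in~\cite{MH19}.

\begin{proposition}\label{prop:gap}
For homogeneous networks with $0<\mu<1$, the following hold.
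\begin{enumerate}
\item For affine delays, with $q=\sqrt{1+(1-\mu)\ual}$,
\[
\eta_1([0,\ual],\{\mu\})=\frac{2(1+q)}{3+q}.
\]
The supremum over $\mu$ and $\ual$ is $(2+4\sqrt2)/7$.
\item For every $\beta\ge1$, we have $\sup_{0<\mu<1}\eta_\beta([0,1],\{\mu\})<(1-\lambda)^{-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts, $\uth=r_3=1$. For the first part, put $\delta=1-\lth=q^2-1$. Then $\xi_2-1=1/r_2$ and $1-\xi_1=\delta-1/r_1$. As in~\eqref{eq:separate}, a number $t\in(0,1)$ satisfies $t\ge t^*$ if and only if
\[
\max_{r_2>0}\bigl(r_2-t\,r_2(r_2+1)\bigr)\le\min_{r_1>1/\delta}\Bigl(r_1+t\,\frac{r_1(r_1+1)}{\delta r_1-1}\Bigr).
\]
The maximum is $(1-t)^2/(4t)$. With $\nu=\delta r_1-1>0$, the expression on the right is $\delta^{-2}\bigl((t+\delta)(1+\nu)+tq^2(1+1/\nu)\bigr)$, whose minimum is $\delta^{-2}(\sqrt{t+\delta}+q\sqrt t)^2$. Take square roots and use $\delta(1-t)=(t+\delta)-q^2t$. The condition becomes $\sqrt{t+\delta}-q\sqrt t\le2\sqrt t$, that is, $t\ge(q-1)/(q+3)$. This proves the formula, which increases to $(2+4\sqrt2)/7$ as $q\to\sqrt2$.

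For the second part, write $\xi=\xi_2$. Since $r_1>1$, the expression in~\eqref{eq:tstar} is at most
\[
r_2\Bigl(2+\frac{r_2+1}{\xi^\beta-1}\Bigr)^{-1}=\frac{\xi^\beta-1}{\xi+2(\xi-1)(\xi^\beta-1)}.
\]
This function does not depend on $\mu$ and tends to zero as $\xi\to1$ and as $\xi\to\infty$. It therefore attains its maximum at some $\xi>1$. At that point it is strictly smaller than
\[
\frac{\xi^\beta-1}{\xi+(\xi-1)(\xi^\beta-1)}=\frac{\xi^\beta-1}{\xi^{\beta+1}-(\xi^\beta-1)}\le\frac{\lambda}{1-\lambda},
\]
where the last step uses~\eqref{eq:lambda} with $u=\xi^\beta$.
\end{proof}

\subsection{Heterogeneous Degrees of Capacity Asymmetry}

We first consider the setting of~\cite{LCP19}, in which only a lower bound on the degrees of asymmetry is imposed. There, unequal autonomy fractions cause no additional harm.

\begin{theorem}\label{thm:one}
Let $\beta\ge1$, $0<\mu<1$ and $\ual>0$. Then:
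\begin{enumerate}
\item We have $\eta_\beta(\cA,[\mu,1])=\eta_\beta(\{\ual\},[\mu,1])$, which is given by Theorem~\ref{thm:single}. In particular,
\[
\eta_1([0,1],[\mu,1])=\frac4{3+\sqrt\mu}.
\]
\item As $\mu\to0$, the price $\eta_\beta([0,1],[\mu,1])$ tends to $(1-\lambda)^{-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an equilibrium $f$ of a game with all $\alpha_w\le\ual$. Relabel regular vehicles as autonomous, without changing their paths, until every pair has fraction $\ual$. On each link that carries relabeled flow $y_l>0$, replace $\mu_l$ by
\[
\frac{\mu_lf_l^a+y_l}{f_l^a+y_l}\in[\mu_l,1].
\]
No load changes, so the relabeled flow is an equilibrium with the same social delay. The baseline is unaffected. This gives one inequality in the first part, and the other holds because $\ual\in\cA$. The affine value comes from Example~\ref{ex:affine}.

For the second part, write $\ell(u)=B-Pu$, where $P<1$ by the proof of Proposition~\ref{prop:tangent}. By~\eqref{eq:Psi} with $\alpha=1$, the price is $(1-B)/(1-P)$. For every $u>0$ we have $0<B\le\mu\phi(u)+u$, so $B\to0$ as $\mu\to0$. Since $\ell$ is tangent to $\phi$ at $u_+\in(1,\beta+1)$, equation~\eqref{eq:intercept} gives $u_+\to\beta+1$. Hence $P\to-\phi(\beta+1)/(\beta+1)=\lambda$.
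\end{proof}

Thus the constant of~\cite{MH19}, which is too large for homogeneous networks, is exactly the worst case over all heterogeneous ones. Table~\ref{tab:values} compares the exact prices with the earlier bounds.

\begin{table}[ht]
\centering
\begin{tabular}{cc|cc|cc}
 & & \multicolumn{2}{c|}{$\cM=\{\mu\}$} & \multicolumn{2}{c}{$\cM=[\mu,1]$}\\
$\beta$ & $\mu$ & exact price & bound of~\cite{MH19} & exact price & bound of~\cite{LCP19}\\\hline
1 & $1/2$ & 1.053 & 1.333 & 1.079 & 2.667\\
1 & $1/3$ & 1.068 & 1.333 & 1.118 & 4\\
1 & $\to0$ & 1.094 & 1.333 & 1.333 & $\infty$\\\hline
4 & $1/2$ & 1.23 & 2.15 & 1.35 & 34.4\\
4 & $1/3$ & 1.29 & 2.15 & 1.52 & 174.2\\
4 & $\to0$ & 1.41 & 2.15 & 2.15 & $\infty$
\end{tabular}
\caption{The price of vehicle autonomy for $\cA=[0,1]$. Entries are rounded, and those for $\beta=4$ are numerical evaluations of the formulas in Theorems~\ref{thm:single}--\ref{thm:one}.}
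\label{tab:values}
\end{table}

Finally, we allow an arbitrary interval $\cM$. We show that, for unrestricted autonomy fractions, the best choice of $g_0$ and $g_1$ in Proposition~\ref{prop:cert} gives the exact price.

\begin{theorem}\label{thm:general}
Let $\beta\ge1$, $\cA=[0,1]$, and $0<\lmu\le\umu\le1$ with $\lmu<1$. Then
\[
\eta_\beta([0,1],\cM)=\min_{0\le B_0\le P_0,\ 0\le B_1\le P_1}V(B_0-P_0u,\ B_1-P_1u),
\]
and the objective is convex in $(B_0,P_0,B_1,P_1)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:V}, the objective is a supremum of affine functions of the four variables, so it is convex. Let $\eta=\eta_\beta([0,1],\cM)$, which is finite by Remark~\ref{rem:poa}. In view of Proposition~\ref{prop:cert}, we only need admissible $g_0,g_1$ with $V(g_0,g_1)\le\eta$.

Put $\Theta_0=\{1\}$ and $\Theta_1=\{\lmu,\umu\}$. A \emph{pattern} is a tuple $(i,j,x,y,u)$, with $i,j\in\{0,1\}$ and integers $x,y\ge0$, such that either $u=1$, or $x\ge1$ and $u=(\theta y/x)^\beta$ for some $\theta\in\Theta_j$. It describes a link that is used by $x$ pairs of autonomy fraction $i$ in the baseline and by $y$ pairs of fraction $j$ afterwards, and whose delay changes by the factor $u$. We associate with it the vector $(X_0,X_0',Y_0,Y_0',X_1,X_1',Y_1,Y_1')\in\mathbb R^8$ that has
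\[
X_i=x,\qquad X_i'=xu,\qquad Y_j=y,\qquad Y_j'=yu,
\]
and zeros elsewhere. Let $K$ be the convex cone of finite nonnegative combinations of these vectors. Write $S_i=Y_i-X_i$ and $S_i'=X_i'-Y_i'$. We claim that on $K$,
\begin{equation}\label{eq:claim}
S_0,S_0',S_1,S_1'\ge0\quad\Longrightarrow\quad Y_0'+Y_1'\le\eta\,(X_0+X_1).
\end{equation}
We prove the claim by building a network, and then obtain $g_0,g_1$ by duality.

\emph{Routes.} Take a point of $K$ that satisfies the hypothesis of~\eqref{eq:claim}, given by patterns $(i_k,j_k,x_k,y_k,u_k)$ with weights $\omega_k\ge0$. If $X_0+X_1=0$, then $Y_i'\le X_i'=0$ for both $i$ and the claim holds. So assume $X_0+X_1>0$. Add the patterns $(0,0,1,1,1)$ and $(1,1,1,1,1)$ with weight zero, so that no route below is empty.

Fix an integer $n\ge\max_k(x_k+y_k)$. For $i\in\{0,1\}$ and $v\in\mathbb Z_n$, create a pair $(i,v)$ with unit demand and autonomy fraction $i$. Each pair has an \emph{old} and a \emph{new} route, which for now are just sets of links. For each $k$ and $v\in\mathbb Z_n$, create a link that belongs to the old routes of $(i_k,v+1),\dots,(i_k,v+x_k)$ and to the new routes of $(j_k,v+x_k+1),\dots,(j_k,v+x_k+y_k)$. Its delay function is the constant $\omega_k$ if $u_k=1$, and $\omega_k(z/x_k)^\beta$ otherwise. If $u_k\ne1$ and $j_k=1$, its degree of asymmetry is the $\theta$ of the pattern. In the other cases, it is any element of $\cM$.

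The two routes of a pair are disjoint. If all vehicles are regular and take their old routes, a link of pattern $k$ has delay $\omega_k$. The old and new routes of $(i,v)$ then have delays $X_i\le Y_i$. If all vehicles take their new routes in the mixed game, the link has delay $\omega_ku_k$. The old and new routes then have delays $X_i'\ge Y_i'$. Thus, if no other routes are available, both states are equilibria, and the ratio of their social delays is $(Y_0'+Y_1')/(X_0+X_1)$.

\emph{Excluding other paths.} We use a standard covering construction. Let $I$ be the set of all $(w,l)$ such that link $l$ lies on a route of pair $w$, and let $\mathbf 1_{(w,l)}$ be the corresponding unit vector of $\mathbb Z_2^I$. For each label $\zeta\in\mathbb Z_2^I$, make a copy $(w,\zeta)$ of every pair and a copy $(l,\zeta)$ of every link. The routes of $(w,\zeta)$ use $(l,\zeta+\mathbf 1_{(w,l)})$ in place of $l$. Each copy of $l$ is used by exactly one copy of each pair that used $l$, so all loads and route delays are as before.

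Fix an order on the original links. Draw the link copies as arcs with distinct endpoints, and give each pair copy its own origin and destination. For each route, join the origin, the links of the route in the chosen order, and the destination by connectors of zero delay. We say that these connectors are \emph{owned} by the pair copy. The resulting graph is acyclic, and a path in it meets at most one copy of each original link.

Consider a path from the origin of $(w,\zeta)$ to its destination. It alternates between connectors and link copies. Suppose that the owner of the connectors changes at a copy of $l$. The two owners are copies of distinct pairs $w_1$ and $w_2$, and their labels differ exactly in the coordinates $(w_1,l)$ and $(w_2,l)$. These coordinates change nowhere else on the path, since it meets no other copy of $l$. This is impossible, because the first and last connectors are both owned by $(w,\zeta)$. So the owner never changes, and the path is one of the two disjoint routes of $(w,\zeta)$. This proves~\eqref{eq:claim}.

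\emph{Duality.} We first find a point of $K$ at which $S_0,S_0',S_1,S_1'$ are all positive. A pattern adds $y(1-u)$ to $S_j+S_j'$ and $-x(1-u)$ to $S_i+S_i'$. The pattern $(1,0,2,1,2^{-\beta})$ makes $S_0+S_0'$ positive. Choose integers with $\lmu y<x<y$, and add a large multiple of the vector of $(1,1,x,y,(\lmu y/x)^\beta)$. Now $S_1+S_1'$ is positive as well. The patterns $(i,i,0,1,1)$ and $(i,i,1,0,1)$ shift $(S_i,S_i')$ by $(1,-1)$ and $(-1,1)$, so suitable multiples of them make all four quantities positive.

By~\eqref{eq:claim}, the maximum of $Y_0'+Y_1'-\eta(X_0+X_1)$ over $K$, subject to $S_i,S_i'\ge0$, is zero. A convex program with a finite value and a strictly feasible point has Lagrange multipliers~\cite[Theorem~28.2]{Roc70}. Hence there are $A_i,B_i\ge0$ such that
\[
\sum_{i=0,1}\bigl(Y_i'-\eta X_i+B_iS_i+A_iS_i'\bigr)\le0\qquad\text{on }K.
\]
Put $g_i(u)=B_i-(A_i-1)u$. On the vector of a pattern, this inequality reads
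\[
y\,g_j(u)+x\bigl(u-g_i(u)-\eta\bigr)\le0.
\]
The choice $(x,y,u)=(0,1,1)$ gives $g_j(1)\le0$, so $g_0$ and $g_1$ are admissible. The choice $(1,0,1)$ gives $F(1)\le\eta$. For all $i,j$ and $\theta\in\Theta_j$, the remaining patterns give
\[
u-g_i(u)+u^{1/\beta}g_j(u)/\theta\le\eta
\]
whenever $u^{1/\beta}/\theta$ is rational, and hence for all $u\ge0$ by continuity. Maximizing over $i$, $j$ and $\theta$ yields $F(u)+u^{1/\beta}\Gamma(u)\le\eta$. Therefore $V(g_0,g_1)\le\eta$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:future}

For BPR delays and autonomous vehicles that never lower a capacity, we determined how far the social delay at the worst equilibrium can exceed the delay with regular vehicles only. In homogeneous networks, three nodes suffice for the worst case, and the price is strictly below the classical price of anarchy. In heterogeneous networks, the classical price of anarchy remains an upper bound, and it is approached with a single O/D pair as the smallest degree of asymmetry tends to zero. A small autonomy fraction has an effect of at most linear order in the first setting, and can have an effect of square root order in the second.

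Our exact results cover every pair of intervals in which $\cA$ or $\cM$ is a single point, or $\umu=1$, or $\cA=[0,1]$. For the remaining pairs, Proposition~\ref{prop:cert} gives an upper bound that we do not claim to be tight. The networks in Theorem~\ref{thm:single} grow as they approach the supremum, so smaller prices may hold for networks of bounded size. It would also be useful to know the price when only stable equilibria are counted, and to compare two positive levels of autonomy in a heterogeneous network.

\end{document}
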